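# Worst-Case Error Bounds for Linear Plants with Unknown Noise Amplitude: The Sharp Factor 2e

Claude

*Autonomous unpublished manuscript*

**Abstract.** The super-twisting differentiator is tuned without knowing the noise amplitude, and yet its worst-case error stays within a constant factor of the best one achievable with that knowledge. This paper obtains such a property for every stabilizable and detectable linear time-invariant plant with unconstrained input, a disturbance of known bound, and measurement noise of unknown bound. A single causal controller is shown to have, at every noise amplitude, an ultimate worst-case error of at most $2\mathrm e\approx5.44$ times the least error of all stabilizing controllers, linear or not, that know the amplitude. No smaller factor is valid for all plants. This controller is time varying, and signals outside the performance output may grow. On any bounded range of amplitudes, a stabilizing controller achieves the bound up to an arbitrarily small loss. It is finite dimensional and time invariant if the comparison is made with linear designs. The construction adds up differences of tuned controllers, each passed through a limiter that is derived from a Lipschitz continuous Lyapunov function.

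## 1 Introduction

Feedback design has to balance disturbance rejection against sensitivity to measurement noise. If amplitude bounds are known for both, minimizing the peak error is the $L^1$ control problem (Vidyasagar, 1986; Dahleh and Pearson, 1987), in which nonlinear controllers can outperform linear ones (Stoorvogel, 1995). The noise amplitude is often unknown, however, and a design for the wrong amplitude can be worse than the right one by an arbitrarily large factor.

Sliding mode differentiators avoid this difficulty. For a signal with second derivative bounded by $L$ and noise bounded by $N$, no causal differentiator has a worst-case error below $2\sqrt{NL}$ (Seeber and Haimovich, 2023, Proposition 3.1). Linear differentiators reach this order when tuned to $N$ (Vasiljevic and Khalil, 2008). The super-twisting differentiator of Levant (1998) reaches it for all $N$ at once. Seeber (2023) quantifies this by a Lyapunov function with one invariant sublevel set for each $N$. He obtains, in particular, the bound $4\sqrt{\lambda_2+1}\sqrt{NL}$ for any gain $\lambda_2>1$ and suitable $\lambda_1$. Not knowing $N$ thus costs this differentiator a factor of at most $2\sqrt{\lambda_2+1}$. The least possible factor for first-order differentiation is $\sqrt2$ (Seeber and Haimovich, 2023), and optimal exact differentiators of every order are constructed by Seeber and Haimovich (2026).

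These optimality results concern estimation, where one estimate can be exchanged for another at no cost. A controller, in contrast, has to cope with the state that its earlier decisions produced. For plants of known relative degree with matched disturbances, homogeneous controllers achieve errors proportional to the unknown noise amplitude (Levant, 2007). Optimal competitive ratios have been derived for quadratic costs and a clairvoyant benchmark (Goel and Hassibi, 2021; Sabag et al., 2022). In both cases the constants depend on the system. It appears to be open whether the cost of not knowing $N$ is even finite for a general linear plant.

The present paper shows that this cost never exceeds $2\mathrm e$, and that no smaller constant holds for all plants. The plant is only required to be linear, time invariant, stabilizable, and detectable, with a known disturbance bound and no hard input constraint. It may be unstable or non-minimum phase, and the disturbance may be unmatched.

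Several known ideas enter the construction. Comparing designs at neighboring scales goes back to Lepskii (1990). Geometric thresholds with an averaged offset give the constant $\mathrm e$ in online bidding (Chrobak et al., 2008). Controllers are combined through a common internal signal as by Hespanha and Morse (2002). The limiter is related to reference governors (Gilbert et al., 1995) and to constrained tracking with gauge functions (Blanchini and Miani, 2000). The contributions here are the plant-independent bound, its realization by limited differences of closed loops, and the matching lower bound.

Section 2 defines the plant and its worst-case error. Section 3 states the lower bound and the main Theorem 3.2, which Section 4 proves with the help of a Lyapunov function. Section 5 works out an example, and Section 6 concludes. The proofs of the lower bound and of three lemmata are collected in an appendix.

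**Notation:** Vectors are printed in boldface. Every signal space carries a fixed but arbitrary norm $|\cdot|$. The directional derivative of a convex function $V$ at $\boldsymbol\xi$ in direction $\mathbf f$ is $V'(\boldsymbol\xi;\mathbf f)$, and $\mathrm e$ is Euler's number. All signals are Lebesgue measurable and locally bounded on $\mathbb R_{\ge0}$.

## 2 Plant and worst-case error

Consider the finite-dimensional plant

$$
\begin{aligned}
\dot{\mathbf x}&=A\mathbf x+B\mathbf v+E\mathbf w,\\
\mathbf y&=C\mathbf x+H\mathbf w+\boldsymbol\eta,\\
\mathbf z&=C_z\mathbf x+D_z\mathbf v+H_z\mathbf w,
\end{aligned}\tag{1}
$$

with control $\mathbf v$, measurement $\mathbf y$, and performance output $\mathbf z$. Throughout, $(A,B)$ is stabilizable and $(C,A)$ is detectable. Disturbance and noise belong to

$$
\mathcal W_L=\{\mathbf w:|\mathbf w(t)|\le L\ \text{for all }t\},\qquad
\mathcal E_N=\{\boldsymbol\eta:|\boldsymbol\eta(t)|\le N\ \text{for all }t\}.
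$$

The plant and $L$ are known, while $N$ and $\mathbf x(0)$ are not.

The signal

$$
\mathbf u(t)=\mathbf y(t)-\int_0^tC\mathrm e^{A(t-s)}B\mathbf v(s)\,\mathrm ds
$$

can be computed online and does not depend on $\mathbf v$. A *controller* $\mathcal K$ is any causal map from $\mathbf u$ to $\mathbf v$. Every deterministic causal output feedback with unique closed-loop solutions on $\mathbb R_{\ge0}$ defines such a map.

Let $M_{\mathcal K}(N,R,\tau)$ be the supremum of $|\mathbf z(t)|$ over all $t\ge\tau$, $|\mathbf x(0)|\le R$, $\mathbf w\in\mathcal W_L$, and $\boldsymbol\eta\in\mathcal E_N$. The *ultimate worst-case error* of $\mathcal K$ is

$$
J_{\mathcal K}(N)=\sup_{R\ge0}\ \lim_{\tau\to\infty}M_{\mathcal K}(N,R,\tau).\tag{2}
$$

The controller is *stabilizing for $N$* if, with $|\mathbf x|+|\mathbf v|$ in place of $|\mathbf z|$, the quantity (2) and all $M_{\mathcal K}(N,R,0)$ are finite.

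Two benchmarks are used, both of which may exploit knowledge of $N$:

- $J^*(N)$ is the infimum of $J_{\mathcal K}(N)$ over all controllers that are stabilizing for $N$.
- $J^{\mathrm{lin}}(N)$ is the infimum over all finite-dimensional linear time-invariant output feedbacks with asymptotically stable closed loop.

Hence $J^*\le J^{\mathrm{lin}}<\infty$, and both are nondecreasing. Replacing $\mathcal K$ by $\mathbf u\mapsto s\,\mathcal K(\mathbf u/s)$ with $s=N'/N$ shows that both satisfy

$$
J(N)\le J(N')\le\frac{N'}{N}J(N)\qquad\text{for }0<N\le N'.\tag{3}
$$

In particular, they are continuous on $\mathbb R_{>0}$.

First-order differentiation corresponds to the plant

$$
\dot x_1=x_2+v_1,\qquad\dot x_2=v_2+w,\qquad y=x_1+\eta,\qquad z=x_2.\tag{4}
$$

The feedback $v_1=-\lambda_1\sqrt{L|y|}\operatorname{sign}y$, $v_2=-\lambda_2L\operatorname{sign}y$ turns (4) into the error system studied by Seeber (2023).

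## 3 Main Results

The next two subsections bound, from below and from above, how closely one controller can follow the curve $J^*$.

### 3.1 Worst-case error lower bound

The first result shows that a loss close to $2\mathrm e$ can be unavoidable, even in comparison with linear designs. It is proven in Appendix A.1.

**Proposition 3.1.** *Let $0\le c<2\mathrm e$. There exist a plant (1) with Hurwitz $A$, $L=1$, and maximum norms, finitely many amplitudes $N_0,\dots,N_n>0$, and $\varepsilon>0$, such that every controller $\mathcal K$ satisfies*

$$
J_{\mathcal K}(N_j)\ge c\,J^{\mathrm{lin}}(N_j)+\varepsilon\ge c\,J^*(N_j)+\varepsilon
$$

*for at least one $j$.*

### 3.2 Worst-case error upper bound

The main theorem shows that no plant is worse. Its proof is given in Section 4.3.

**Theorem 3.2.** *Consider any stabilizable and detectable plant (1) and any $L>0$.*

*(a) Let $\varepsilon,\bar N>0$, and let $J$ be either $J^*$ or $J^{\mathrm{lin}}$. There is a controller $\mathcal K$ that is stabilizing for every $N\ge0$ and satisfies*

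$$
J_{\mathcal K}(N)\le(2\mathrm e+\varepsilon)J(N)+\varepsilon\qquad\text{for all }N\in[0,\bar N].\tag{5}
$$

*For $J=J^{\mathrm{lin}}$, it can be chosen as a finite-dimensional time-invariant output feedback with locally Lipschitz right-hand side.*

*(b) There is a controller $\mathcal K$, in general time varying and not necessarily stabilizing, that satisfies*

$$
J_{\mathcal K}(N)\le2\mathrm e\,J^*(N)\qquad\text{for all }N\ge0.\tag{6}
$$

**Remark 3.3 (Tightness of the bound).** By Proposition 3.1, the constant $2\mathrm e$ cannot be lowered in (5) or (6). The plants showing this have many inputs and outputs, and their size grows as $c$ approaches $2\mathrm e$. A particular plant, such as (4), may admit a smaller factor.

**Remark 3.4 (Exactness and boundedness).** If $J^*(N)\to0$ as $N\to0$, the controller in (b) drives $\mathbf z$ to zero in the absence of noise and has the optimal error order in its presence. This convergence is asymptotic; no finite convergence time is claimed. If $\mathbf z$ contains $\mathbf x$ and $\mathbf v$ with positive weights, however small, this controller is also stabilizing for every $N$. Neither part of the theorem preserves a hard bound on $\mathbf v$.

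**Remark 3.5 (Knowledge of $L$).** No finite factor is possible if $L$ is unknown as well. Plant (4) has $J^*(0)=0$, see Section 5, so the controller would have to be exact for every $L$. It would then take the noise $N\sin\Omega t$ for a signal and make an error of at least $N\Omega$, where $\Omega$ is arbitrary.

**Remark 3.6 (Tuning guideline).** The controller in (a) combines tuned controllers whose error bounds grow by the ratio $1+1/m$, for an integer $m\ge1$. By (14) below, the resulting factor is arbitrarily close to $2(1+1/m)^{m+1}$. This equals $8$ for $m=1$ and $6.75$ for $m=2$. Increasing $m$ improves the factor at the expense of more tuned controllers.

## 4 Lyapunov Function and Proof of the Bound

Apply two controllers to (1) with the same initial state, disturbance, and noise. The differences $\boldsymbol\xi$ of the states and $\boldsymbol\nu$ of the controls then obey

$$
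\dot{\boldsymbol\xi}=A\boldsymbol\xi+B\boldsymbol\nu,\tag{7}
$$

and the performance outputs differ by $Z(\boldsymbol\xi,\boldsymbol\nu)=C_z\boldsymbol\xi+D_z\boldsymbol\nu$. These differences can be computed exactly from $\mathbf u$. If the noise is small enough for both controllers, they eventually satisfy

$$
|Z(\boldsymbol\xi,\boldsymbol\nu)|\le\rho,\qquad|\boldsymbol\xi|+|\boldsymbol\nu|\le c\tag{8}
$$

with known constants $\rho,c>0$. The aim is a causal filter that reproduces such solutions of (7), and that replaces all others by solutions whose output is hardly larger than $\rho$.

### 4.1 Lyapunov function

For $\alpha>1$ and small $\kappa,\mu>0$, define $V=\sqrt\alpha\,W$ with

$$
W(\boldsymbol\xi^0)=\inf\ \sup_{t\ge0}\ \mathrm e^{\mu t}\Big(|Z(\boldsymbol\xi(t),\boldsymbol\nu(t))|+\kappa|\boldsymbol\xi(t)|+\kappa|\boldsymbol\nu(t)|\Big).\tag{9}
$$

The infimum is taken over all solutions of (7) with $\boldsymbol\xi(0)=\boldsymbol\xi^0$. Thus, $V$ essentially measures the output peak that can no longer be avoided from a given state.

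### 4.2 Auxiliary lemmata

The first lemma, proven in Appendix A.2, shows that $V$ is a Lipschitz continuous control Lyapunov function.

**Lemma 4.1.** *Let $\rho,c>0$ and $\alpha>1$. For sufficiently small $\kappa,\mu$, the function $V$ is a norm, and $V(\boldsymbol\xi(0))\le\alpha\rho$ holds for every solution of (7) that satisfies (8) for all $t\ge0$. Moreover, there are $\lambda>0$ and a Lipschitz map $\mathbf k$ with $\mathbf k(\mathbf 0)=\mathbf 0$ such that, for all $\boldsymbol\xi$,*

$$
|Z(\boldsymbol\xi,\mathbf k(\boldsymbol\xi))|\le V(\boldsymbol\xi),\qquad
V'(\boldsymbol\xi;A\boldsymbol\xi+B\mathbf k(\boldsymbol\xi))\le-\lambda V(\boldsymbol\xi).\tag{10}
$$

With these objects, define the *limiter* with input $(\boldsymbol\xi,\boldsymbol\nu)$ as

$$
\dot{\boldsymbol\zeta}=A\boldsymbol\zeta+B\boldsymbol\omega,\qquad
\boldsymbol\omega=\theta\boldsymbol\nu+\mathbf k(\boldsymbol\zeta-\theta\boldsymbol\xi),\qquad
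\boldsymbol\zeta(0)=\mathbf 0.\tag{11}
$$

Here, $\theta$ is the largest number in $[0,1]$ such that

$$
V(\boldsymbol\zeta-\theta\boldsymbol\xi)+\theta r\le\alpha^3\rho,\qquad
r=\alpha\max\Big\{\alpha\rho,\ V(\boldsymbol\xi),\ |Z(\boldsymbol\xi,\boldsymbol\nu)|,\ \frac{\rho|\boldsymbol\nu|}{c}\Big\},\tag{12}
$$

and $\theta=0$ if there is none. Appendix A.3 establishes the following properties.

**Lemma 4.2.** *The right-hand side of (11) is locally Lipschitz in $(\boldsymbol\zeta,\boldsymbol\xi,\boldsymbol\nu)$. There is a constant $c'$ such that the following holds for every solution $(\boldsymbol\xi,\boldsymbol\nu)$ of (7).*

*(i) For all $t\ge0$, $|Z(\boldsymbol\zeta,\boldsymbol\omega)|\le\alpha^3\rho$ and $|\boldsymbol\zeta|+|\boldsymbol\omega|\le c'$.*

*(ii) If (8) holds for all $t\ge\tau$, then $|\boldsymbol\zeta-\boldsymbol\xi|+|\boldsymbol\omega-\boldsymbol\nu|\le c'\mathrm e^{-\lambda(t-\tau)}$ for all $t\ge\tau$.*

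The last lemma passes to the limit along a sequence of controllers. It is proven in Appendix A.4.

**Lemma 4.3.** *Let $\mathcal C_1,\mathcal C_2,\dots$ be controllers that are stabilizing for every $N\ge0$. Then there is a controller $\mathcal C$ with $J_{\mathcal C}(N)\le\limsup_{l\to\infty}J_{\mathcal C_l}(N)$ for all rational $N\ge0$.*

### 4.3 Proof of Theorem 3.2

*Tuned controllers.* Let $m\ge1$ be an integer and $\delta>0$, and set

$$
\alpha=1+\delta,\qquad b=1+\frac1m,\qquad\gamma_i=(J(0)+\delta)\,b^i\quad(i\ge-1).
$$

For $i\ge0$, let $N_i$ be the largest $N\in[0,\bar N]$ with $J(N)\le\gamma_i$, which exists by (3). Let $q$ be the first index with $N_q=\bar N$, and put $p=q+m$.

For $0\le i<p$, choose from the class defining $J$ a controller $\mathcal K_i$ that is stabilizing for $N_i$ and has $J_{\mathcal K_i}(N_i)<\alpha\gamma_i$. For $p\le i<p+m$, let $\mathcal K_i$ be one and the same linear stabilizing feedback.

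Drive all of them by $\mathbf u$. Denote their outputs by $\mathbf v_i$, and let $\mathbf x_i,\mathbf z_i$ be the signals that the plant would have under $\mathbf v_i$. For $0\le i<p$, the pair

$$
\boldsymbol\xi_i=\mathbf x_i-\mathbf x_{i+m},\qquad\boldsymbol\nu_i=\mathbf v_i-\mathbf v_{i+m}
$$

solves (7) with $\boldsymbol\xi_i(0)=\mathbf 0$, and is therefore a causal function of $\mathbf u$.

Choose $\rho_i>J_{\mathcal K_i}(N_i)+J_{\mathcal K_{i+m}}(N_i)$, taking $\rho_i=\alpha(\gamma_i+\gamma_{i+m})$ for $i<q$. Choose $c_i$ larger than the sum of the ultimate bounds on $|\mathbf x|+|\mathbf v|$ of these two controllers at amplitude $N_i$. If $N\le N_i$, then $(\boldsymbol\xi_i,\boldsymbol\nu_i)$ satisfies (8) with $\rho_i,c_i$ after a time that depends only on a bound $R$ for $|\mathbf x(0)|$.

*The controller.* Feed $(\boldsymbol\xi_i,\boldsymbol\nu_i)$ to a limiter with parameters $\rho_i,c_i,\alpha$, call its signals $(\boldsymbol\zeta_i,\boldsymbol\omega_i)$, and apply

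$$
\mathbf v=\mathbf v_p+\frac1m\sum_{i=0}^{p-1}\boldsymbol\omega_i.\tag{13}
$$

By linearity,

$$
\mathbf x=\mathbf x_p+\frac1m\sum_{i=0}^{p-1}\boldsymbol\zeta_i,\qquad
\mathbf z=\mathbf z_p+\frac1m\sum_{i=0}^{p-1}Z(\boldsymbol\zeta_i,\boldsymbol\omega_i).
$$

Since $\mathcal K_p$ is linear and stabilizing, Lemma 4.2(i) shows that (13) is stabilizing for every $N$.

*The error.* Let $N\le\bar N$, and let $j\le q$ be the first index with $N\le N_j$. For $j\le i<p$, Lemma 4.2(ii) gives

$$
Z(\boldsymbol\zeta_i,\boldsymbol\omega_i)=\mathbf z_i-\mathbf z_{i+m}+o(1)\qquad\text{as }t\to\infty,
$$

uniformly in $\mathbf w\in\mathcal W_L$, $\boldsymbol\eta\in\mathcal E_N$, and $|\mathbf x(0)|\le R$. These terms telescope. Because $\mathbf z_p=\dots=\mathbf z_{p+m-1}$, one obtains

$$
\mathbf z=\frac1m\sum_{i=j}^{j+m-1}\mathbf z_i+\frac1m\sum_{i=0}^{j-1}Z(\boldsymbol\zeta_i,\boldsymbol\omega_i)+o(1).
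$$

The first sum involves only controllers tuned to amplitudes of at least $N$. The second is bounded by Lemma 4.2(i). Hence

$$
J_{\mathcal K}(N)\le\frac{\alpha^4}{m}\Big(\sum_{i=j}^{j+m-1}\gamma_i+\sum_{i=0}^{j-1}(\gamma_i+\gamma_{i+m})\Big)
\le\frac{2\alpha^4}{m}\sum_{i=0}^{j+m-1}\gamma_i
\le2\alpha^4b^{m+1}\gamma_{j-1}.
$$

If $j\ge1$, then $N>N_{j-1}$ implies $\gamma_{j-1}<J(N)$. If $j=0$, then $\gamma_{-1}\le J(N)+\delta$. In both cases,

$$
J_{\mathcal K}(N)\le2(1+\delta)^4\Big(1+\frac1m\Big)^{m+1}\big(J(N)+\delta\big).\tag{14}
$$

Choosing $m$ large and $\delta$ small yields (5).

*Realization.* For $J=J^{\mathrm{lin}}$, introduce the states $\boldsymbol\chi_i=\mathbf x_i-\mathbf x$, which obey $\dot{\boldsymbol\chi}_i=A\boldsymbol\chi_i+B(\mathbf v_i-\mathbf v)$ with $\boldsymbol\chi_i(\,0)=\mathbf 0$. The linear feedback $\mathcal K_i$ receives the measurement $\mathbf y+C\boldsymbol\chi_i$, and $\boldsymbol\xi_i=\boldsymbol\chi_i-\boldsymbol\chi_{i+m}$. Together with (11)–(13), this is a finite-dimensional time-invariant system with locally Lipschitz right-hand side, which proves (a).

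To make an error in the initialization decay, one may add $F\mathbf d$ to (13), where $A+BF$ is Hurwitz and $\mathbf d=-\boldsymbol\chi_p-\frac1m\sum_i\boldsymbol\zeta_i$. Then $\dot{\mathbf d}=(A+BF)\mathbf d$, and $\mathbf d$ vanishes identically for the initialization above.

*Part (b).* Let $\mathcal C_l$ be the controller from (a) for $J=J^*$, $\varepsilon=1/l$, and $\bar N=l$. Lemma 4.3 yields (6) for all rational $N\ge0$. Monotonicity of $J_{\mathcal C}$ and (3) extend it to all $N\ge0$. ∎

## 5 Example

This section evaluates the bounds by hand for plant (4). The linear feedback $v_1=-2y/T$, $v_2=-y/T^2$ gives

$$
z=\frac{(s+2/T)\,w-s\,\eta/T^2}{(s+1/T)^2}
$$

in the Laplace domain. The two impulse responses have $L^1$ norms $2T$ and $2/(\mathrm eT)$, so the ultimate worst-case error is $2LT+2N/(\mathrm eT)$. Its infimum over $T$ is $4\sqrt{NL/\mathrm e}$. In particular, $J^*(0)=0$.

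Suppose that only $\underline N\le N\le4^q\underline N$ is known. Any fixed $T$ then loses a factor of more than $2^{q/2-1}$ against this infimum at one end of the range. That is $16$ for $q=10$ and $512$ for $q=20$.

Now apply (13) with $m=1$ to the $q+1$ linear feedbacks tuned to $N_i=4^i\underline N$. Their error bounds double from one to the next. The estimate in Section 4.3 therefore limits the loss to $8\alpha^4$ on the whole range, for every $q$.

For this particular plant, the super-twisting feedback is simpler and has a better guarantee (Seeber, 2023). The advantage of (13) is that its guarantee is the same for every plant.

## 6 Conclusion and Outlook

For stabilizable and detectable linear plants with unconstrained input and known disturbance bound, not knowing the noise amplitude was shown to increase the achievable ultimate error by a factor of at most $2\mathrm e$. This constant is the best possible. On bounded amplitude ranges, a finite bank of linear controllers with limiters comes arbitrarily close to this factor relative to the best linear tuning. Open questions include the sharp constant for plants with a single input and output, and the effect of hard input constraints.

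## A Proofs

### A.1 Proof of Proposition 3.1

The plant below reports the disturbance through sensors of increasing delay and reliability, and it makes late corrections expensive. Noise can falsify the early reports, so a controller that trusts them has to pay repeatedly.

*Parameters.* Fix $K\in(c,2\mathrm e)$. With $b=1+\delta$ and $K'=K+2(K+1)\delta$, choose $\delta\in(0,1)$ so small that

$$
\delta K'+b\,(\delta+K'/\mathrm e)+\delta<2-3\delta.\tag{A.1}
$$

Choose integers $p\ge1$ with $K'b^{-p}\le\delta$, $n=1+p\lceil K'/\delta\rceil$, and $d\ge2/\delta$. Put

$$
\beta_0=0,\qquad\beta_j=b^j\ (1\le j\le n),\qquad\gamma_j=\beta_j+\delta,\qquad\Lambda=K\gamma_n/\delta.
$$

Choose $\kappa>0$ with $3\kappa\beta_n\le\delta$ and $2\kappa\Lambda\le\delta$, and set $g_j=(2/\kappa)^j$ and $N_j=\kappa g_j$.

Let $G$ be the filter with transfer function $(1+s/\ell)^{-\ell}$, acting componentwise. The integer $\ell$ is chosen last, depending only on the preceding constants. For $j\ge1$, the impulse response of $G^j$ is a probability density with mean $j$ and variance $j/\ell$. Hence $G^j$ has peak gain one, and its step response $S_j$ satisfies

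$$
S_j(j-\tfrac14)\to0,\qquad S_j(j+\tfrac14)\to1\qquad\text{as }\ell\to\infty.\tag{A.2}
$$

Let $S_0$ be the unit step.

*The plant.* Let $\mathbf w\in\mathbb R^d$ have mean entry $\bar w$, and let $\Pi$ subtract the mean from each entry of a vector. The control $\mathbf v$ consists of a scalar $v_*$ and vectors $\mathbf v_0,\dots,\mathbf v_n\in\mathbb R^d$. The measurements are

$$
y_*=g_n\bar w+\eta_*,\qquad\mathbf y_j=g_jG^j\mathbf w+\boldsymbol\eta_j\quad(0\le j\le n).
$$

With $q_*=G^{n+1}v_*$ and $\mathbf q_j=G^{n+1-j}\Pi\mathbf v_j$, the output $\mathbf z$ consists of three blocks:

$$
q_*+\sum_{j=1}^n\beta_jq_{j,l_j},\qquad
\Lambda\Big(G^{n+1}\Pi\mathbf w-\sum_{j=0}^n\mathbf q_j\Big),\qquad
\kappa\mathbf v.\tag{A.3}
$$

The first block has one entry for each $(l_1,\dots,l_n)\in\{1,\dots,d\}^n$. Realizing every filter separately gives a plant (1) with Hurwitz $A$. The control does not affect the measurement, so $\mathbf u=\mathbf y$.

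*Tuned controllers.* For amplitude $N_j$, use the static feedback $v_*=\beta_jy_*/g_n$, $\mathbf v_j=\mathbf y_j/g_j$, with all other inputs zero. The closed loop is stable. Apart from noise and decaying terms, the first block of (A.3) consists of entries of $\beta_jG^{n+1}\mathbf w$, and the second block vanishes.

Noise adds at most $3\kappa\beta_j\le\delta$ to the first block and $2\kappa\Lambda\le\delta$ to the second. The third block is ultimately bounded by $\kappa\beta_n(1+\kappa)\le\delta$. Thus $J^{\mathrm{lin}}(N_j)\le\gamma_j$.

It now suffices to show that no controller has $J_{\mathcal K}(N_j)<K\gamma_j$ for all $j$. The claim then holds with $\varepsilon=(K-c)\delta$. Suppose that such a controller exists, and let $\mathbf x(0)=\mathbf 0$. There is $t_0$ such that $|\mathbf z(t)|\le K\gamma_j$ for all $t\ge t_0$, all $j$, and all $\mathbf w\in\mathcal W_1$, $\boldsymbol\eta\in\mathcal E_{N_j}$. From here on, time is measured from $t_0$.

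*Scenarios.* Let $\mathbf a_k\in\mathbb R^d$ have entry $1$ at position $k$ and $-1$ elsewhere. For a sequence $(k_0,\dots,k_n)$, let $\mathbf w$ step from zero to $\mathbf a_{k_n}$ at time $0$. Let $\eta_*=0$, and choose the remaining noise such that

$$
\mathbf y_i(t)=\begin{cases}\mathbf 0&\text{if }t<i-\frac12,\\ g_iS_i(t)\,\mathbf a_{k_i}&\text{if }t\ge i-\frac12.\end{cases}
$$

The signal $y_*$ is the same in all scenarios.

Call a sequence *$j$-constant* if $k_j=\dots=k_n$. Its noise then lies in $\mathcal E_{N_j}$. Indeed, for $i<j$ one has $|\boldsymbol\eta_i|\le2g_i\le N_j$. For $i\ge j$ one has $|\boldsymbol\eta_i|\le g_iS_i(i-\frac12)\le N_0$ when $\ell$ is large. Every sequence is $n$-constant, so $|\mathbf v(t)|\le K\gamma_n/\kappa$ holds for $t\ge0$ in all scenarios.

Let $\hat{\mathbf q}_i$ be the value that $\mathbf q_i$ would have at time $t_1=n+\frac54$ if $\mathbf v_i$ were set to zero from time $i+\frac12$ on. Define $\hat q_*$ likewise, setting $v_*$ to zero from time $\frac12$ on. By causality, $\hat{\mathbf q}_i$ depends only on $k_0,\dots,k_i$, and $\hat q_*$ only on $k_0$.

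By (A.2) and the bound on $\mathbf v$, these values differ from $\mathbf q_i(t_1)$ and $q_*(t_1)$ by amounts that tend to zero as $\ell\to\infty$, uniformly in the controller and the scenario. Moreover, the $k$-th entry of $\Pi\mathbf a_k$ is $2-2/d\ge2-\delta$. For large $\ell$, evaluating (A.3) at $t_1$ therefore gives

$$
\Big|\hat q_*+\sum_{i=1}^nb^i\hat q_{i,l_i}\Big|\le K\gamma_j+\delta,\qquad
\sum_{i=0}^n\hat q_{i,k_n}\ge2-3\delta\tag{A.4}
$$

for every $j$-constant sequence and all $l_1,\dots,l_n$.

Each $\hat{\mathbf q}_i$ has mean zero, so its largest entry $\pi_i$ is nonnegative. Averaging the first inequality in (A.4) over $l_1,\dots,l_n$ for a $0$-constant sequence gives $|\hat q_*|\le(K+1)\delta$. This holds in all scenarios, because $\hat q_*$ depends only on $k_0$. Consequently,

$$
\sum_{i=1}^nb^i\pi_i\le K'b^j\qquad\text{for every $j$-constant sequence, }j\ge1.\tag{A.5}
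$$

*Choice of the sequence.* Put $\pi_i=0$ for $i>n$, and define

$$
s_i=b^{-i}\sum_{l=1}^{i-1}b^l\pi_l\qquad(i\ge1).
$$

For $i\le n$, the number $s_i$ depends only on $k_0,\dots,k_{i-1}$. Completing these to an $i$-constant sequence and using (A.5) shows that $0\le s_i\le K'$.

Let $\sigma_i$ be the maximum of $s_1,\dots,s_i$ over all sequences. Then $0\le\sigma_1\le\dots\le\sigma_n\le K'$. By the choice of $n$, there is $i\le n-p$ with $\sigma_{i+p}\le\sigma_i+\delta$. Write $\sigma=\sigma_i$, and choose $j\le i$ and $k_0,\dots,k_{j-1}$ with $s_j=\sigma$.

The vector $\sum_{l<j}\hat{\mathbf q}_l$ has mean zero, so it has a nonpositive entry, say at position $k$. Set $k_j=\dots=k_n=k$. The second inequality in (A.4) and the identity $\pi_l=bs_{l+1}-s_l$ give

$$
2-3\delta\le\sum_{l\ge j}\pi_l=-\sigma+\delta\sum_{h\ge1}s_{j+h}.\tag{A.6}
$$

Here $s_{j+h}\le K'b^{-h}$ for all $h\ge1$ by (A.5), and $s_{j+h}\le\sigma+\delta$ for $h\le p$. Since $\delta/\ln b\le b$, it follows that

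$$
\delta\sum_{h\ge1}s_{j+h}\le b\int_0^\infty\min\{\sigma+\delta,\ K'\mathrm e^{-t}\}\,\mathrm dt+K'b^{-p}.
$$

For any $S>0$, the integral of $\min\{S,K'\mathrm e^{-t}\}$ equals $S+S\ln(K'/S)$ if $S\le K'$, and $K'$ otherwise. It is thus at most $S+K'/\mathrm e$. With $\sigma\le K'$, relation (A.6) now yields

$$
2-3\delta\le\delta K'+b\,(\delta+K'/\mathrm e)+\delta,
$$

which contradicts (A.1). ∎

### A.2 Proof of Lemma 4.1

Choose $F$ and $\mu_0>0$ such that $A+BF+\mu_0I$ is Hurwitz, and let $0<\mu\le\mu_0$ and $0<\kappa\le1$. The feedback $\boldsymbol\nu=F\boldsymbol\xi$ shows that $W$ is finite. By linearity of (7), $W$ is subadditive and absolutely homogeneous. Since also $W(\boldsymbol\xi)\ge\kappa|\boldsymbol\xi|$, it is a norm.

Let $(\boldsymbol\xi,\boldsymbol\nu)$ satisfy (7) and (8) for all $t\ge0$, and define

$$
\dot{\mathbf g}=(A+BF+\mu I)\mathbf g+\mu\boldsymbol\xi,\qquad\mathbf g(0)=\mathbf 0.
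$$

Then $\mathbf g=O(\mu)$, uniformly in $t$ and in the solution. Differentiation shows that $\mathrm e^{-\mu t}(\boldsymbol\xi+\mathbf g,\ \boldsymbol\nu+F\mathbf g)$ solves (7). Inserting it into (9) gives $W(\boldsymbol\xi(0))\le\rho+\kappa c+O(\mu)$. For small $\kappa,\mu$ this is at most $\sqrt\alpha\rho$, so that $V(\boldsymbol\xi(0))\le\alpha\rho$. Fix such $\kappa,\mu$.

To construct $\mathbf k$, let $W(\boldsymbol\xi^0)=1$ and $0<h\le1$. Take a solution starting at $\boldsymbol\xi^0$ for which the supremum in (9) is at most $1+h^2$, and let $\bar{\boldsymbol\nu}$ be the mean of its input over $[0,h]$. State and input are bounded by $2/\kappa$. Hence, uniformly in $\boldsymbol\xi^0$,

$$
\boldsymbol\xi^0+h(A\boldsymbol\xi^0+B\bar{\boldsymbol\nu})=\boldsymbol\xi(h)+O(h^2),\qquad
|Z(\boldsymbol\xi^0,\bar{\boldsymbol\nu})|\le1+O(h).
$$

Shifting the solution in time gives $W(\boldsymbol\xi(h))\le\mathrm e^{-\mu h}(1+h^2)$. For one sufficiently small $h$, therefore,

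$$
W\big(\boldsymbol\xi^0+h(A\boldsymbol\xi^0+B\bar{\boldsymbol\nu})\big)<1-\frac{\mu h}2,\qquad
|Z(\boldsymbol\xi^0,\bar{\boldsymbol\nu})|<\sqrt\alpha.\tag{A.7}
$$

Both inequalities persist near $\boldsymbol\xi^0$ with the same $\bar{\boldsymbol\nu}$, and both left-hand sides are convex in $\bar{\boldsymbol\nu}$. A finite Lipschitz partition of unity on the compact sphere $\{W=1\}$ thus gives a Lipschitz map $\bar{\boldsymbol\nu}=\mathbf k(\boldsymbol\xi^0)$ satisfying (A.7). Its positively homogeneous extension is Lipschitz and satisfies the first inequality in (10). The second follows with $\lambda=\mu/2$, because convexity implies

$$
V'(\boldsymbol\xi;\mathbf f)\le\frac{V(\boldsymbol\xi+h\mathbf f)-V(\boldsymbol\xi)}{h}.\qquad∎
$$

### A.3 Proof of Lemma 4.2

As a function of $\theta$, the left-hand side of (12) increases with slope at least $r-V(\boldsymbol\xi)\ge(\alpha-1)\alpha\rho$. For $\theta\in[0,1]$, it is uniformly Lipschitz in $(\boldsymbol\zeta,\boldsymbol\xi,r)$. Hence $\theta$ depends on these variables in a Lipschitz way, and (11) is locally Lipschitz. Write $\mathbf e=\boldsymbol\zeta-\theta\boldsymbol\xi$.

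(i) If $V(\boldsymbol\zeta)\ge\alpha^3\rho$, then $\theta=0$, and $V(\boldsymbol\zeta)$ decreases by (10). Thus the solution exists for all time and satisfies $V(\boldsymbol\zeta)\le\alpha^3\rho$. In particular, the inequality in (12) always holds, with equality whenever $\theta<1$. By (10),

$$
|Z(\boldsymbol\zeta,\boldsymbol\omega)|\le\theta|Z(\boldsymbol\xi,\boldsymbol\nu)|+|Z(\mathbf e,\mathbf k(\mathbf e))|\le\theta r+V(\mathbf e)\le\alpha^3\rho.
$$

Moreover, $\theta|\boldsymbol\nu|\le\alpha^2c$ and $V(\mathbf e)\le\alpha^3\rho$, which bounds $\boldsymbol\omega$.

(ii) For each $t\ge\tau$, Lemma 4.1 applied to the solution from time $t$ on gives $V(\boldsymbol\xi(t))\le\alpha\rho$. Hence $r=\alpha^2\rho$ is constant, and $\theta$ is absolutely continuous in time. From $\dot{\mathbf e}=A\mathbf e+B\mathbf k(\mathbf e)-\dot\theta\boldsymbol\xi$ and (10), one obtains

$$
\frac{\mathrm d}{\mathrm dt}V(\mathbf e)\le-\lambda V(\mathbf e)+\alpha\rho|\dot\theta|\tag{A.8}
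$$

almost everywhere.

While $\theta<1$, one has $V(\mathbf e)=\alpha^2\rho(\alpha-\theta)$, and (A.8) implies $\dot\theta+|\dot\theta|/\alpha\ge\lambda(\alpha-1)$. Since $\alpha>1$, this forces $\dot\theta\ge\lambda(\alpha-1)/2$. Therefore $\theta=1$ for all $t\ge\tau+2/(\lambda(\alpha-1))$.

From then on, $\mathbf e=\boldsymbol\zeta-\boldsymbol\xi$ decays at rate $\lambda$ by (A.8), and so does $\boldsymbol\omega-\boldsymbol\nu=\mathbf k(\mathbf e)$. Between $\tau$ and that time, both differences are bounded by (i) and (8). ∎

### A.4 Proof of Lemma 4.3

The idea is to pass from one controller to the next in small fractions. Given integers $p_l\ge1$ and times $T_l\ge1$, set $t_1=1$ and $t_{l+1}=t_l+p_lT_l$.

For $\vartheta\in[0,1)$, let $\mathcal C^\vartheta$ start with $\mathcal C_1$ and change to $\mathcal C_{l+1}$ at time $t_l+\lfloor p_l\vartheta\rfloor T_l$. Each new controller is started afresh, with the switching instant as its initial time. Define

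$$
\mathcal C(\mathbf u)=\int_0^1\mathcal C^\vartheta(\mathbf u)\,\mathrm d\vartheta.
$$

On bounded time intervals, this is a finite convex combination. By linearity, $\mathbf z=\int_0^1\mathbf z^\vartheta\,\mathrm d\vartheta$, where $\mathbf z^\vartheta$ is the output under $\mathcal C^\vartheta$.

Enumerate the nonnegative rationals, and let $D_l$ contain the first $l$ of them. The stabilizing property provides state bounds that hold for all time. Applying these bounds successively to $\mathcal C_1,\dots,\mathcal C_l$ gives a bound $R_l$ for the state at the change to $\mathcal C_{l+1}$. It is valid for $|\mathbf x(0)|\le l$ and $N\in D_l$, whatever the switching times are. Choose $p_l$ and $T_l$ such that, for all $N\in D_l$,

$$
\frac{M_{\mathcal C_{l+1}}(N,R_l,0)}{p_l}\le\frac1l,\qquad
M_{\mathcal C_{l+1}}(N,R_l,T_l)\le J_{\mathcal C_{l+1}}(N)+\frac1l.
$$

Let $l\ge2$, $N\in D_{l-1}$, $|\mathbf x(0)|\le l-1$, and $t\in[t_l,t_{l+1})$. Except on a set of $\vartheta$ of measure $1/p_l$, either $\mathcal C_l$ has been active for at least $T_{l-1}$, or $\mathcal C_{l+1}$ has been active for at least $T_l$. The exceptional set contributes at most $1/l$ to $|\mathbf z(t)|$. Hence

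$$
|\mathbf z(t)|\le\max\{J_{\mathcal C_l}(N),\ J_{\mathcal C_{l+1}}(N)\}+\frac2{l-1}.
$$

Letting $l\to\infty$ proves the claim. ∎
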